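# Dependence of the Extremal Index on the Jump Parameter in Network Sampling Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the extremal index (EI) of the degrees sampled from a large network can vary with the parameter of the sampler. For the random walk with jumps, the possible curves are exactly the functions $\alpha\mapsto \mathrm E[\alpha/(\alpha+\Lambda)]$, where $\Lambda$ is a random variable in $[0,\infty]$. In particular, more jumps never lower the EI. For PageRank with damping factor $c$, the possible curves are exactly the pointwise limits of continuous functions that lie between $1-c$ and $1$. Every pair of such curves occurs on a single network, whose power-law degree distribution can be prescribed. As an application, we show that setting $\alpha$ to the mean degree finds large degrees at no less than half the best rate over all $\alpha$, on every network. No other $\alpha$ has this property, and no damping factor has any such guarantee.

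**Key-words:** network sampling, extremal index, random walk with jumps, PageRank, first hitting time.

## 1 Introduction

A crawler that reaches a node of large degree often sees further large degrees soon afterwards. The extremal index measures this clustering.

**Definition 1** ([9]). A stationary sequence $\{X_n\}$ with marginal distribution function $F$ and maxima $M_n=\max(X_1,\dots,X_n)$ has EI $\theta$ if, for every $\tau>0$, there are thresholds $u_n$ with
$$n(1-F(u_n))\to\tau,\qquad \mathrm P(M_n\le u_n)\to e^{-\theta\tau}.$$

Avrachenkov, Markovich and Sreedharan [5] proposed ranking samplers by the EI of the sampled degrees; see also [10]. They considered the simple random walk (RW), PageRank (PR), and the random walk with jumps (RWJ) of [7]. Using a Markov approximation on the set of degrees, they obtained $\theta\ge1-c$ for PR and a formula for RWJ in a bivariate Pareto model. They also estimated the EI for several values of $\alpha$ and $c$.

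A network thus has two EI curves, $\theta_J(\alpha)$ for RWJ and $\theta_P(c)$ for PR. *Which curves are possible?* For instance, must more frequent jumps raise the EI, and does one curve say anything about the other?

We know of no earlier answer. Work on the EI of PageRank *scores*, such as [11], concerns a different sequence. Hitting times under restart are studied in [6]. For the relaxation time of RWJ, jumps can be harmful on weighted graphs [3]. In [4], an $\alpha$ at or slightly below the mean degree is recommended for detecting large degrees, on the basis of experiments and the resulting jump frequency.

### Our contributions

We work with the actual degree sequence in the limit of a large network, without a Markov approximation or a local dependence condition. Propositions 1, 2 and 4 give the following characterization.

> Fix a degree distribution with $p_k=k^{-\beta+o(1)}$, $\beta>2$. Two functions are the curves $\theta_J$ and $\theta_P$ of a network with this degree distribution if and only if
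>
> 1. $\theta_J(\alpha)=\mathrm E[\alpha/(\alpha+\Lambda)]$ for some random variable $\Lambda\in[0,\infty]$, and
> 2. $\theta_P$ is of Baire class one (a pointwise limit of continuous functions) and $1-c\le\theta_P(c)\le1$.

The functions in item 1 are the complete Bernstein functions bounded by one [13]. They are nondecreasing, concave and analytic. For PR, in contrast, the bound of [5] is the only restriction on the values. The PR curve may oscillate or be discontinuous, and neither curve restricts the other.

We also prove that the mean degree is the unique minimax choice of $\alpha$ for detecting large degrees, which justifies the rule of [4].

Three tools are classical: the EI of regenerative sequences [12], the spectral representation of hitting times of reversible chains [1, Chapter 3], and Bernstein polynomials. The characterization of $\theta_J$ is in the spirit of Krein's correspondence between strings and complete Bernstein functions; see [13].

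Section 2 expresses the EI through the tours between jumps. Section 3 derives the constraints, and Section 4 shows that there are no others. Section 5 treats first hitting times, and Section 6 concludes.

## 2 Calculation of the Extremal Index from Tours

### 2.1 Description of the model

A *network* is a unimodular random rooted graph $(G,o)$ [2]. Local limits of finite graphs are examples. We assume that the root degree $D$ is at least one, is unbounded, and has finite mean $\bar d$.

Functions and sets of vertices are identified with functions and sets of rooted graphs, possibly with marks. Put $Af(o)=\sum_{v\sim o}f(v)$. Unimodularity gives
$$\mathrm E[f_1\,Af_2]=\mathrm E[f_2\,Af_1],\qquad f_1,f_2\ge0. \tag{1}$$

### 2.2 Description of the walks

At a node of degree $d$, RWJ jumps with probability $\alpha/(d+\alpha)$, where $\alpha>0$. PR jumps with probability $1-c$, where $0<c<1$. Otherwise both move to a uniformly chosen neighbor.

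In a finite graph a jump lands at a uniform node. In the limit it lands at the root of an independent copy of $(G,o)$. A *tour* is the path from one landing until the next jump. The sampled sequence $\{X_n\}$ is the stationary version of the concatenated degree sequences of i.i.d. tours.

For a set $H$ of vertices, let

- $q(H)$ be the probability that a tour meets $H$;
- $m(H)$ be the mean number of visits to $H$ in a tour;
- $\mathrm{Vol}(H)=\mathrm E[D1_H]$.

For $H_u=\{D>u\}$ with integer $u$, we write $q(u)$, $m(u)$ and $V(u)$. The mean tour length is $\ell$. Subscripts $J$ and $P$ indicate the sampler. Clearly
$$0\le q(H')-q(H)\le m(H'\setminus H)\qquad\text{for }H\subset H'. \tag{2}$$

**Lemma 1.** *We have $\alpha\, m_J(H)=\mathrm{Vol}(H)+\alpha\mathrm P(H)$, and hence $\ell_J=(\bar d+\alpha)/\alpha$. If all degrees are at least $\delta$, then $m_P(H)\le \mathrm{Vol}(H)/((1-c)\delta)$.*

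*Proof.* By (1), the operator $W_\alpha f=Af/(D+\alpha)$ is symmetric with respect to the weight $D+\alpha$. Let $s(o)$ be the probability that the RWJ tour from $o$ never ends. Then $s=W_\alpha s$, so $\mathrm E[(D+\alpha)s]=\mathrm E[As]=\mathrm E[Ds]$, and $s=0$ a.s. This means that $\sum_{t\ge0} W_\alpha^t\frac{\alpha}{D+\alpha}=1$. Therefore
$$\alpha\, m_J(H)=\sum_{t\ge0}\mathrm E[\alpha W_\alpha^t1_H]=\mathrm E\Big[(D+\alpha)1_H\sum_{t\ge0}W_\alpha^t\frac{\alpha}{D+\alpha}\Big]=\mathrm E[(D+\alpha)1_H].$$
For PR, $m_P(H)=\sum_tc^t\,\mathrm E[W_0^t1_H]$, and
$$\mathrm E[W_0^t1_H]=\mathrm E[D1_HW_0^t(1/D)]\le \mathrm{Vol}(H)/\delta. \tag{3}$$
∎

For $\delta=1$, the second bound is an averaged form of the inequality "PageRank is at most the degree" of [8].

**Remark 1.** Suppose finite graphs converge locally to $(G,o)$ and their mean degrees converge to $\bar d$. Then their tours converge in law, and so do the mean tour lengths by Lemma 1. Hence their stationary sampled sequences converge to $\{X_n\}$ in finite-dimensional distributions.

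### 2.3 A formula for the EI

The next lemma is essentially due to Rootzén [12].

**Lemma 2.** *We have $1-F(u)=m(u)/\ell$. As $n,u\to\infty$ in any manner,*
$$\mathrm P(M_n\le u)-e^{-nq(u)/\ell}\to0. \tag{4}$$
*The EI exists and equals $\theta$ if and only if*
$$m(u+1)/m(u)\to1\quad\text{and}\quad q(u)/m(u)\to\theta. \tag{5}$$

*Proof.* The first identity is the cycle formula for a regenerative process.

Fix $\varepsilon>0$. With probability tending to one, the first $n$ samples contain between $(1-\varepsilon)n/\ell$ and $(1+\varepsilon)n/\ell$ complete tours. The initial incomplete tour exceeds $u$ with vanishing probability. So, up to $o(1)$, $\mathrm P(M_n\le u)$ lies between the numbers $(1-q(u))^{(1\pm\varepsilon)n/\ell}$. Since $q(u)\to0$, this gives (4).

Thresholds with $n(1-F(u_n))\to\tau$ exist if and only if $(1-F(x))/(1-F(x-))\to1$ [9, Theorem 1.7.13]. This is the first condition in (5). Given that condition, (4) shows that the EI is $\theta$ exactly when $q(u_n)/m(u_n)\to\theta$.

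For an arbitrary large $u$, take $n=\lfloor\tau/(1-F(u))\rfloor$. Then $m(u_n)\sim m(u)$, and (2) gives $q(u_n)-q(u)=o(m(u))$. So the convergence holds along all $u$. ∎

## 3 Constraints on the Extremal Index

### 3.1 EI for Random Walk with Jumps sampling

Write $C_u(\alpha)=\alpha\,q_J(u)$, and let $\alpha/(\alpha+\infty)=0$.

**Proposition 1.** *On any network the following hold.*

*(i) For each $u$ there is a probability measure $\mu_u$ on $[0,\infty]$ such that, for all $\alpha>0$,*
$$C_u(\alpha)=\alpha\mathrm P(D>u)+V(u)\int\frac{\alpha}{\alpha+\lambda}\,\mu_u(d\lambda). \tag{6}$$

*(ii) Suppose the EI of RWJ exists for all $\alpha$ in a set $S$ with $\sum_{\alpha\in S}\alpha/(1+\alpha^2)=\infty$, such as an interval or the positive integers. Then it exists for all $\alpha>0$, and for some random variable $\Lambda\in[0,\infty]$,*
$$\theta_J(\alpha)=\mathrm E\frac{\alpha}{\alpha+\Lambda}. \tag{7}$$

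*Proof.* (i) Let $\chi=1-1_{H_u}$. On the square-integrable functions that vanish on $H_u$, define $Lf=\chi(Df-Af)$. Degrees outside $H_u$ are at most $u$. By (1), $L$ is therefore bounded and self-adjoint, and
$$\langle f,Lf\rangle=\tfrac12\mathrm E\sum_{v\sim o}(f(o)-f(v))^2\ge0.$$
Let $\sigma$ be the spectral measure of $L$ at the vector $\chi$.

Let $h(o)$ be the probability that the tour from $o$ meets $H_u$. Then $h=1$ on $H_u$, and $(D+\alpha)h=Ah$ elsewhere. Equivalently,
$$1-h=\alpha(L+\alpha)^{-1}\chi. \tag{8}$$
It follows that
$$q_J(u)=\mathrm Eh=\mathrm P(D>u)+\int\frac{\lambda}{\alpha+\lambda}\,\sigma(d\lambda).$$
The measure $\lambda\sigma(d\lambda)$ has total mass
$$\langle\chi,L\chi\rangle=\mathrm E[\chi A1_{H_u}]=\mathrm E[1_{H_u}A\chi]\le V(u).$$
Divide it by $V(u)$ and place the missing mass at $\infty$. This defines $\mu_u$.

(ii) Since $\mathrm P(D>u)\le V(u)/u$, Lemma 1 gives $\alpha m_J(u)\sim V(u)$. So the first condition in (5) does not depend on $\alpha$, and
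$$\frac{q_J(u)}{m_J(u)}=\int\frac{\alpha}{\alpha+\lambda}\,\mu_u(d\lambda)+o(1).$$
The integrand is continuous on the compact space $[0,\infty]$. For each weak limit point $\mu$ of $\{\mu_u\}$, the function $z\mapsto\int z/(z+\lambda)\,\mu(d\lambda)$ is bounded and holomorphic on $\operatorname{Re}z>0$.

All these functions agree on $S$. The zeros of a nonzero bounded holomorphic function on this half-plane satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$, so the functions agree everywhere. Hence the ratio converges for every $\alpha$, and $\Lambda$ may be given the law of any limit point. ∎

### 3.2 EI for PageRank sampling

**Proposition 2.** *Suppose the EI of PR exists for all $c\in(0,1)$. Then $\theta_P$ is of Baire class one and $1-c\le\theta_P(c)\le1$. If, in addition, $\limsup_u m_P(u)/V(u)>0$ for some $c$, then $\theta_P$ is real analytic.*

*Proof.* From its first visit to $H_u$ onwards, a tour has mean length $1/(1-c)$. Thus $q_P(u)\le m_P(u)\le q_P(u)/(1-c)$, which is the bound of [5] in the present setting.

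By (3), $q_P(u)/V(u)$ and $m_P(u)/V(u)$ are power series in $c$ with coefficients in $[0,1]$. Their ratio is continuous, so its limit $\theta_P$ is of Baire class one.

Under the additional assumption, pass to a subsequence along which all coefficients converge and the second limiting series is nonzero. That series is positive on $(0,1)$, and $\theta_P$ is the ratio of the two limiting series. ∎

### 3.3 Comparison with Random Walk sampling

The stationary RW starts from the law $\pi$ of $(G,o)$ biased by $D$.

**Proposition 3.** *If its degree sequence has EI $\theta_{RW}$, then $\theta_{RW}\le\theta_J(\alpha)$ whenever the latter exists.*

*Proof.* Let $T_u$ be the hitting time of $H_u$ for RW, counted from time zero. For $0<z<1$, the Dirichlet principle gives
$$\mathrm E_\pi z^{T_u}=\min_{f=1\text{ on }H_u}\Big\{\pi(f^2)+\frac z{1-z}\cdot\frac{\langle 1-f,L(1-f)\rangle}{\bar d}\Big\},$$
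with minimizer $f(v)=\mathrm E_vz^{T_u}$. We use the test function $h$ of (8). It satisfies
$$\langle1-h,L(1-h)\rangle=\int\frac{\alpha^2\lambda}{(\alpha+\lambda)^2}\,\sigma(d\lambda)\le C_u(\alpha).$$
Also $\pi(h^2)\to0$, because $\mathrm Eh\to0$ and $D$ is integrable.

Choose $u_n$ with $nV(u_n)/\bar d\to1$, and take $z=1-x/n$ with $x>0$. By Definition 1, $T_{u_n}/n$ is asymptotically exponential with rate $\theta_{RW}$. In the limit we obtain $\theta_{RW}/(\theta_{RW}+x)\le\theta_J(\alpha)/x$. Multiply by $x$ and let $x\to\infty$. ∎

## 4 Networks with Prescribed Extremal Indices

**Proposition 4.** *Let $(p_k)_{k\ge1}$ be a probability distribution with $p_k=k^{-\beta+o(1)}$, $\beta>2$. Let $\Lambda$ be a random variable in $[0,\infty]$. Let $g$ be of Baire class one on $(0,1)$, with $1-c\le g(c)\le1$. There is a network with degree distribution exactly $(p_k)$ on which, for all $\alpha>0$ and $c\in(0,1)$, both extremal indices exist and*
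$$\theta_J(\alpha)=\mathrm E\frac{\alpha}{\alpha+\Lambda},\qquad\theta_P(c)=g(c).$$
*The graph $G$ is a.s. a tree. Moreover, as $u\to\infty$,*
$$\frac{q_P(u;c)}{V(u)}\to0,\qquad \frac{q_P(u;c)}{q_P(u;c')}\to0\quad\text{for }c<c'. \tag{9}$$

The proof occupies this section. It uses two families of large-degree nodes. The first carries almost all of their volume and determines $\theta_J$. The second receives almost all of their PR visits and determines $\theta_P$.

### 4.1 Building blocks

A *block* is a finite set of types $i$, with weights $\omega_i>0$ and integers $a_{ii'}\ge0$ such that $\omega_ia_{ii'}=\omega_{i'}a_{i'i}$. Consider the tree in which each vertex of type $i$ has $a_{ii'}$ neighbors of type $i'$. Give mass $\omega_i$ to this tree rooted at a vertex of type $i$.

The balance equations make this measure unimodular, and the types visited by a tour form a Markov chain. The total mass need not be one. The quantities $q$, $m$ and $\mathrm{Vol}$ are linear in the measure, and Lemma 1 still applies.

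The blocks below have a distinguished *hub* type of degree $k$. In Lemmas 3–5, $q$ and $m$ refer to the set of hubs.

**Lemma 3.** *Let $\lambda>0$ be rational and $\Delta\ge1$. For every $k$ there is a block with hub volume $1$ such that*
$$\Big|\alpha q_J-\frac\alpha{\alpha+\lambda}\Big|\le\frac\alpha k+\frac\alpha\Delta\qquad\text{for all }\alpha>0.$$
*The degrees and weights of its other types do not depend on $k$, and those degrees are at least $\Delta$.*

*Proof.* Choose an integer $r>\lambda$ and integers $s,s'\ge\Delta$ with $1+s/s'=r/\lambda$. There are three types:

- a hub, of weight $1/k$, has $k$ gate neighbors;
- a gate, of weight $1/r$, has $r$ hub neighbors and $s$ inner neighbors;
- an inner vertex, of weight $s/(rs')$, has $s'$ gate neighbors.

Let $h$ and $h'$ be the probabilities of reaching a hub before jumping, from a gate and from an inner vertex respectively. Then
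$$h'=\frac{s'h}{s'+\alpha},\qquad(r+s+\alpha)h=r+sh'.$$
With $y=1+s/(s'+\alpha)$, this gives $h=r/(r+\alpha y)$ and
$$q_J=\frac1k+\frac hr+\frac{sh'}{rs'}=\frac1k+\frac1{\alpha+r/y}.$$
The estimate follows from $\lambda\le r/y\le\lambda(1+\alpha/\Delta)$. ∎

For PR we need blocks in which the walk reaches a hub after a prescribed delay $b$. Afterwards it either leaves the hubs or stays among them.

**Lemma 4.** *Let $Q\ge4$ and $1\le b<Q$ be integers. For all $k$ large enough in terms of $Q$, there are an "open" block and a "closed" block such that, up to errors of at most $5/((1-c)^2Q)$,*
$$q_P=m_P=c^b\ \text{ (open)},\qquad q_P=c^b,\quad m_P=\frac{c^b}{1-c}\ \text{ (closed)}.$$
*Each has total weight at most $2$, hub volume at most $3Q^Q$, and all non-hub degrees in $[Q,Q^{2Q}]$.*

*Proof.* The types are $0,\dots,Q$ in the open block and $0,\dots,b$ in the closed block. Type $b$ is the hub.

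A non-hub vertex of type $i$ has $Q^{2i}$ neighbors of type $i-1$ (none if $i=0$). It has $Q^{2i+1}$ neighbors of type $i+1$ (none if $i=Q$).

A hub has $k^-=\lfloor k/(Q+1)\rfloor$ neighbors of type $b-1$. Its other $k^+=k-k^-$ neighbors have type $b+1$ in the open block and type $b$ in the closed block.

Take $k$ so large that $k^-\ge Q^{2b}$ and $k^+/k^-\le2Q$. With $\omega_0=1$, the balance equations give
$$\omega_i=Q^{-i}\ \ (i<b),\qquad\omega_b=\frac{Q^b}{k^-},\qquad\omega_i=\frac{k^+}{k^-}\,Q^{-i-1}\ \ (i>b).$$
Thus $\omega_i\le2Q^{-i}$, and $\sum_{i\ge1}\omega_i\le4/Q$. The hub volume is $k\omega_b\le(2Q+1)Q^b\le3Q^Q$.

Start the simple random walk at type $0$. Compare it with the path $0,1,2,\dots$ in the open block, and with $0,1,\dots,b,b,b,\dots$ in the closed block. At each of its first $Q$ steps it leaves this path with probability at most $1/Q$. So for every $t$, it has deviated by time $t$ with probability at most $t/Q$.

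These paths give the stated values of $q_P$ and $m_P$. Deviations change them by at most $\sum_t tc^t/Q\le1/((1-c)^2Q)$. Tours that start at other types contribute at most $4/((1-c)Q)$. ∎

### 4.2 Combining the blocks

**Lemma 5.** *For each $j\ge2$ there are numbers $N_j\ge j$, $\eta_j\in(0,1/j]$ and $K_j\ge\max(N_j,1/\eta_j)$ with the following property. For all large enough $k>K_j$ there is a finite nonnegative combination $\Gamma_{j,k}$ of blocks such that:*

*(a) The hubs have degree $k$ and total volume $1$. The other vertices have degrees in $[j,K_j]$ and total weight at most $K_j$.*

*(b) Put $a_j(c)=(c(1+c)/2)^{N_j}$. For fixed $\alpha$ and $c$, as $j\to\infty$ and uniformly in these $k$,*
$$\alpha q_J\to\mathrm E\frac\alpha{\alpha+\Lambda},\qquad q_P\sim\eta_ja_j(c),\qquad m_P\sim\frac{\eta_ja_j(c)}{g(c)}.$$

*Proof.* Define $\psi$ by
$$\frac1{g(c)}=1+\frac{c}{1-c}\,\psi(c).$$
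Then $\psi$ is of Baire class one and takes values in $[0,1]$. Choose continuous $\psi_j:[0,1]\to[0,1]$ that converge to $\psi$ pointwise on $(0,1)$.

Approximate the function $x\mapsto\psi_j(\min(1,x/(1-x)))$ uniformly on $[0,1]$ by a Bernstein polynomial, and substitute $x=c/(1+c)$. This gives $N=N_j\ge j$ and $s_0,\dots,s_N\in[0,1]$ with
$$\Big|(1+c)^{-N}\sum_{i=0}^N\binom Ni s_ic^i-\psi_j(c)\Big|\le\frac1j,\qquad 0\le c\le1. \tag{10}$$

Set
$$Q=2^{N^2},\qquad\eta=\eta_j=\frac1{3jQ^Q},\qquad\Delta=Q/\eta,$$
and require $k\ge\Delta$. For each $i=0,\dots,N$, take the two blocks of Lemma 4 with delay $b=N+i$. Give the closed one the coefficient $\eta2^{-N}\binom Nis_i$, and the open one the coefficient $\eta2^{-N}\binom Ni(1-s_i)$. Their total hub volume $v$ is at most $1/j$.

Next choose finitely supported probability measures $\nu_j$ on the positive rationals that converge weakly on $[0,\infty]$ to the law of $\Lambda$. For each atom $\lambda$ of $\nu_j$, add the block of Lemma 3 with coefficient $(1-v)\nu_j\{\lambda\}$. This defines $\Gamma_{j,k}$. Property (a) holds for a suitable $K_j$ independent of $k$.

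By Lemma 1, the blocks of Lemma 4 contribute at most $(1+\alpha)/j$ to $\alpha q_J$. Lemma 3 then gives the first limit in (b).

Again by Lemma 1, the blocks of Lemma 3 contribute at most $1/((1-c)\Delta)=O(\eta/Q)$ to $q_P$ and $m_P$. Hence Lemma 4 and (10) give
$$q_P=\eta\big[a_j(c)+O(1/Q)\big],$$
$$m_P=\eta\Big[a_j(c)\Big(1+\frac c{1-c}\big(\psi_j(c)+O(1/j)\big)\Big)+O(1/Q)\Big],$$
with constants depending only on $c$. Since $1/Q=2^{-N^2}=o(a_j(c))$, the other two assertions follow. ∎

### 4.3 Generation of the network

*Proof of Proposition 4.* Choose $k_2<k_3<\cdots$ such that $\Gamma_{j,k}$ is defined for $k\ge k_j$ and $\log k_j\ge K_j^2$. Put $j(k)=j$ for $k_j\le k<k_{j+1}$. For a large $j_0$, form the measure
$$\sum_{k\ge k_{j_0}}w_k\,\Gamma_{j(k),k},\qquad w_k=(k-1)p_k.$$

*The degree distribution.* Hubs of degree $k\ge k_{j_0}$ have weight $(1-1/k)p_k$. Non-hub vertices of degree $d$ occur only if $d\ge j_0$, and only in terms with $\log k\ge d^2$. Their total weight is at most
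$$\sum_{k\ge e^{d^2}}kp_k\log k=e^{(2-\beta+o(1))d^2}.$$
If $j_0$ is large, this is at most $p_d/d$ for all $d\ge j_0$. We can therefore add a $d$-regular tree for each $d$, with the weight needed to make the total weight of degree $d$ equal to $p_d$. The result is a network with degree distribution $(p_k)$.

*Reduction to the hubs.* Let $u\ge k_{j_0}$. The non-hub vertices in $H_u$ have volume
$$\sum_{d>u}d\cdot\frac{p_d}d=u^{1-\beta+o(1)}.$$
By (2) and Lemma 1, for either sampler,
$$\begin{aligned}q(u)&=\sum_{k>u}w_k\,q(\Gamma_{j(k),k})+O(u^{1-\beta+o(1)}),\\ m(u)&=\sum_{k>u}w_k\,m(\Gamma_{j(k),k})+O(u^{1-\beta+o(1)}).\end{aligned} \tag{11}$$

*The errors are negligible.* We have $V(u)\sim\sum_{k>u}w_k=u^{2-\beta+o(1)}$. For $j=j(k)$, the bound $K_j\le\sqrt{\log k}$ gives
$$\eta_ja_j(c)\ge K_j^{-1}(c/2)^{K_j}=k^{-o(1)}.$$
So $m_J(u)$, $m_P(u)$ and $q_P(u)$ are all at least $u^{2-\beta-o(1)}$, which dominates the errors in (11). Lemma 1 also gives
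$$m(u)-m(u+1)=O\big((u+1)p_{u+1}\big)=o(m(u)),$$
so the first condition in (5) holds for both samplers.

*The limits.* Since $j(k)\to\infty$, Lemma 5(b) and (11) yield
$$\frac{\alpha q_J(u)}{V(u)}\to\mathrm E\frac\alpha{\alpha+\Lambda},\qquad\frac{q_P(u)}{m_P(u)}\to g(c).$$
As $\alpha m_J(u)\sim V(u)$, Lemma 2 identifies both indices. Finally, (9) follows from $\eta_j\to0$ and from $a_j(c)/a_j(c')\to0$ for $c<c'$. ∎

**Remark 2.** If $p_1=0$, this network is a local limit of finite *connected* simple graphs. Each block has finite connected realizations of arbitrarily large girth. Take disjoint copies in the proportions given by the weights, and join them by a vanishing fraction of extra edges.

**Remark 3.** By (9), PR visits large degrees much less often than RWJ in this construction. By Proposition 2, that is unavoidable when $g$ is not analytic. It is not needed for the failure of monotonicity. Use one large fixed $j$ for all sufficiently large $k$. The weights and transition probabilities of $\Gamma_{j,k}$ converge as $k\to\infty$, and the same proof gives a network with $m_P(u)\asymp V(u)$. Its curve $\theta_P$ is as close to $g$ as desired at any finitely many given points.

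## 5 Applications to the First Hitting Time

Let $T_u$ now denote the first time at which the sampled degree exceeds $u$. By (4), $\rho(u)T_u$ is asymptotically standard exponential, where $\rho(u)=q(u)/\ell$. The *detection rates* of the two samplers are thus
$$\rho_J(\alpha,u)=\frac{C_u(\alpha)}{\bar d+\alpha},\qquad\rho_P(c,u)=(1-c)\,q_P(u).$$

### 5.1 Choice of the jump parameter

**Proposition 5.** *On every network and for every $u$, the rate $\rho_J(\alpha,u)$ is unimodal in $\alpha$, and*
$$\sup_{\alpha'>0}\frac{\rho_J(\alpha',u)}{\rho_J(\alpha,u)}\le 1+\max\Big(\frac\alpha{\bar d},\frac{\bar d}\alpha\Big). \tag{12}$$
*For each $\alpha$ and each degree distribution as in Proposition 4, the constant is best possible, even in the limit $u\to\infty$. Hence $\alpha=\bar d$ is the unique minimax choice, and it loses at most a factor of $2$.*

*Proof.* By (6), $C_u$ is concave. So the sets $\{\alpha:C_u(\alpha)\ge x(\bar d+\alpha)\}$ are intervals, which is unimodality.

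Also by (6), $C_u(\alpha)$ is nondecreasing and $C_u(\alpha)/\alpha$ is nonincreasing. Therefore
$$\frac{C_u(\alpha')}{\bar d+\alpha'}\le\frac{\max(1,\alpha'/\alpha)}{\bar d+\alpha'}\,C_u(\alpha)\le\frac{C_u(\alpha)}{\min(\alpha,\bar d)},$$
which is (12).

For sharpness, apply Proposition 4 with $\Lambda$ equal to a constant $\lambda<\infty$. Then
$$\lim_{u\to\infty}\frac{\rho_J(\alpha',u)}{\rho_J(\alpha,u)}=\frac{\alpha'(\alpha+\lambda)(\bar d+\alpha)}{\alpha(\alpha'+\lambda)(\bar d+\alpha')}.$$
Taking $\lambda=0$ and $\alpha'\to0$ gives $1+\alpha/\bar d$. Letting $\lambda\to\infty$ and then $\alpha'\to\infty$ gives $1+\bar d/\alpha$. ∎

### 5.2 Comparison of the samplers

**Proposition 6.** *(i) On every network, $\rho_P(c,u)\le2\bar d\,\rho_J(\bar d,u)$ for all $c$ and $u$.*

*(ii) For each $\varepsilon\in(0,1)$ and each degree distribution as in Proposition 4, there is a network with $\theta_P\equiv1$ and $\theta_J\equiv\varepsilon$ on which, for all $\alpha$ and all $c<c'$,*
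$$\frac{\rho_P(c,u)}{\rho_J(\alpha,u)}\to0,\qquad\frac{\rho_P(c,u)}{\rho_P(c',u)}\to0.$$

*Proof.* (i) Put $\kappa=(1-c)/c$. At every node, RWJ with parameter $\kappa$ continues its tour with probability $d/(d+\kappa)\ge c$. So $q_P(u)\le C_u(\kappa)/\kappa$. The two monotonicity properties of $C_u$, together with $\bar d\ge1$, give
$$\rho_P(c,u)\le\frac{C_u(\kappa)}{1+\kappa}\le C_u(1)\le C_u(\bar d)=2\bar d\,\rho_J(\bar d,u).$$

(ii) Apply Proposition 4 with $g\equiv1$, $\mathrm P(\Lambda=0)=\varepsilon$ and $\mathrm P(\Lambda=\infty)=1-\varepsilon$. Then $C_u(\alpha)\sim\varepsilon V(u)$, and both limits follow from (9). ∎

PR can therefore beat RWJ with $\alpha=\bar d$ only by a bounded factor, while it can lose by an unbounded one. It can lose in this way even when its EI is one and that of RWJ is near zero. The EI alone does not rank samplers whose stationary distributions have different tails.

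## 6 Conclusions

We have determined all pairs of EI curves that RWJ and PR can have on a large network with a given power-law degree distribution. The RWJ curve is a mixture of the functions $\alpha/(\alpha+\lambda)$, and this structure yields a tuning rule with a sharp guarantee on every network. The PR curve can be any function of Baire class one between $1-c$ and $1$.

Two questions remain. Our construction prescribes the degree distribution but not the joint distribution of adjacent degrees, and fixing the latter may restrict the curves further. We have also not determined whether $\theta_{RW}\le\theta_J(0+)$ is the only constraint linking the simple random walk to the other two samplers.
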